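# A Nearest Neighbor Based Entropy Estimator for Hyperspherical Distributions with Sharp One-Sided Guarantees at Every Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract:** An entropy estimator for hyperspherical data is constructed from the nearest neighbor distances between arbitrary directions and the sample. Its shortfall below the oracle average $-n^{-1}\sum_i\ln f(X_i)$ satisfies a sharp exponential moment bound for every density $f$, every dimension and every sample size $n\ge2$. The uniform distribution is least favorable. This bound is an $n$-point extension of the sharp Hardy–Littlewood–Sobolev inequality. When the entropy is finite, the bias is nonnegative, is at most the Kullback-Leibler (KL) divergence from $f$ to the spherical Cauchy family, and vanishes exactly on that family. If the order of the estimator grows with $n$, finite entropy also gives consistency. If, further, $\ln f(X)$ has finite variance, the asymptotic variance exceeds that of the oracle by at most $\pi^2/12$, and the excess vanishes when the order is $o(n)$. For densities of finite entropy, the associated KL-divergence estimator satisfies Gibbs' inequality in mean at every sample size.

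**Keywords:** hyperspherical distribution; differential entropy; nearest neighbor; finite-sample bias; Möbius transformation; Hardy–Littlewood–Sobolev inequality; Kullback-Leibler divergence

## 1. Introduction

Let $X_1,\dots,X_n$ be independent random vectors with a common density $f$. The entropy of $f$, and the estimate available to an oracle who can evaluate $f$, are

$$H(f)=-E_f[\ln f(X)],\qquad H_n^*=-\frac1n\sum_{i=1}^n\ln f(X_i)\tag{1}$$

Kozachenko and Leonenko [1] imitated $H_n^*$ with nearest neighbor distances, and Singh *et al.* [2] used $k$-nearest neighbor (knn) distances. Li, Mnatsakanov and Andrew [3] adapted the method to the hypersphere through exact cap areas. Their simulations, with $k$ as large as $n-1$, showed almost no bias for the uniform distribution and no simple pattern for other distributions. Penrose and Yukich [4] proved limit theorems on manifolds. Delattre and Fournier [5] and Berrett *et al.* [6] expanded the bias and variance for smooth densities, and efficient weighted estimators were obtained in [6,7]. Devroye and Györfi [8] proved consistency without smoothness. Han *et al.* [9] found minimax rates. These results do not determine the sign of the bias at a given sample size.

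One-sided statements are known in two situations. In one dimension, Jensen's inequality applies to the spacing estimator of Vasicek [10]. In any dimension, a code length $-n^{-1}\ln q(X_1,\dots,X_n)$, where $q$ is a joint density, rarely falls much below $H_n^*$ [11,12]. However, a code length is unbiased for at most one $f$. Its worst bias over $\beta$-Hölder densities bounded away from zero in dimension $d$ is at least of order $n^{-2\beta/(2\beta+d)}$ [13].

In this paper, we show that a nearest neighbor estimator can have exact one-sided guarantees without these costs. The estimator in [3] uses caps centered at the observations. We use all caps, weighted by their Möbius invariant measure.

Let $p\ge2$ and $d=p-1$. Write $S_p$ for the area of $\mathbb S^{p-1}=\{x\in\mathbb R^p:\|x\|=1\}$ and $\sigma$ for the uniform probability measure. If $f$ is a density with respect to area, then $u=S_pf$ is its density with respect to $\sigma$, and

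$$H(f)=\ln S_p-D(u),\qquad D(u)=\int u\ln u\,d\sigma\in[0,\infty]$$

The Möbius transformations of the sphere form a group. Each is a map $x\mapsto(1-\|a\|^2)(x-a)/\|x-a\|^2-a$, with $\|a\|<1$, followed by an orthogonal map. Such a transformation $\gamma$ maps caps to caps, and its Jacobian is

$$J_\gamma(x)=\left(\frac{1-\|a\|^2}{\|x-a\|^2}\right)^{d}\tag{2}$$

The densities $J_\gamma/S_p$ form the *spherical Cauchy family* $\mathcal C$, which contains the uniform density. See Kato and McCullagh [14], and Bolón and Paindaveine [15] for Möbius invariant tests of this model. If $X$ has $\sigma$-density $u$, then $\gamma^{-1}X$ has $\sigma$-density $u^\gamma=(u\circ\gamma)J_\gamma$.

Our estimator $\hat H_{n,r}$ has an order $r\in\{2,\dots,n\}$, and $n/r$ plays the role of $k$. The main result is that, for every density $f$ and every $0<\lambda<1$,

$$E_f\,e^{\lambda n(H_n^*-\hat H_{n,r})}\le E_\sigma\,e^{\lambda n(\ln S_p-\hat H_{n,r})}\tag{3}$$

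It follows that $\hat H_{n,r}\ge H_n^*-O_P(p/\sqrt n)$, uniformly over all densities. When $H(f)$ is finite, we also obtain

$$0\le E_f[\hat H_{n,r}]-H(f)\le\inf_{g\in\mathcal C}KL(f\|g)\tag{4}$$

For positive $\beta$-Hölder densities with $\beta\le1$, the bias is $O(r^{-2\beta/d})$.

For $n=r=2$, inequality (3) is Lieb's sharp Hardy–Littlewood–Sobolev (HLS) inequality [16]. For $r=2$ and general $n$, it is a case of Beckner's multilinear inequality [17], and the lower bound in (4) is the logarithmic HLS inequality [18,19]. Those inequalities involve only pair interactions. Consistency requires interactions of growing order $r$, and for these (3) appears to be new.

The proof uses two-point rearrangement, which is due to Baernstein and Taylor [20] and was applied to multiple integrals in [21,22]. Paouris and Pivovarov [23] proved related rearrangement inequalities for random intersections of balls. Frank and Lieb [24] identified HLS extremals through their inversion symmetries.

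Section 2 constructs the estimator and proves its properties. Section 3 treats cross entropy and KL-divergence. Section 4 gives examples and comparisons, and Section 5 discusses limitations.

## 2. Construction of the Entropy Estimator

Let $C(y,s)$ be the open cap with pole $y$ and $\sigma$-measure $s\in(0,1)$. Its angular radius $\theta$ satisfies $s=b\int_0^\theta\sin^{d-1}t\,dt$, where $b=S_{p-1}/S_p$ and $S_1=2$. Its resultant length is

$$\rho(s)=\int_{C(y,s)}x^Ty\,\sigma(dx)=\frac bd\sin^d\theta$$

Since $\rho'(s)=\cos\theta$, the function $\rho$ is concave and symmetric about $1/2$, and $\rho(s)/s\to1$ as $s\to0$. Hölder's inequality, with $\int x_1^2d\sigma=1/p$ and $\int x_1^4d\sigma\le3/p^2$, gives $2\rho(1/2)=\int|x_1|d\sigma\ge(3p)^{-1/2}$. Hence

$$\frac1{\bar s^{\,2}}\le\frac1{\rho(s)^2}\le\frac{3p}{\bar s^{\,2}},\qquad\bar s=\min(s,1-s)\tag{5}$$

For distinct points $\mathbf x=(x_1,\dots,x_r)$, $r\ge2$, let

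$$W(s;\mathbf x)=\sigma\{y:C(y,s)\text{ contains none of }x_1,\dots,x_r\}$$

This is the fraction of directions whose nearest neighbor in $\mathbf x$ is at angle at least $\theta$. For a uniform sample its mean is $(1-s)^r$. Put

$$h_r(\mathbf x)=\int_0^1\big[W(s;\mathbf x)-(1-s)^r\big]\frac{ds}{\rho(s)^2}\tag{6}$$

The integral converges absolutely, because $W=1-rs$ near $s=0$ and $W=0$ near $s=1$. Moreover $W\ge(1-rs)_+$, so the integrand has an integrable lower bound that does not depend on $\mathbf x$. Thus $h_r$ is bounded below, and expectations may be taken under the integral in (6).

For $2\le r\le n$, define

$$\hat H_{n,r}=\ln S_p-\hat D_{n,r},\qquad\hat D_{n,r}=\frac1r\binom nr^{-1}\sum_{|I|=r}h_r(X_I)\tag{7}$$

where $I$ runs over subsets of $\{1,\dots,n\}$. These subsets need not be enumerated. If $N(y,s)$ counts the observations in $C(y,s)$, the average of $W(s;X_I)$ equals $\int\binom{n-N(y,s)}r\binom nr^{-1}\sigma(dy)$. This integrand is at most $e^{-rN(y,s)/n}$, so about $n/r$ neighbors of $y$ matter.

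### 2.1. Equivariance of $\hat H_{n,r}$

On the set of caps, define the measure

$$\nu(dC)=\sigma(dy)\frac{ds}{\rho(s)^2}=\frac{d^2}b\,\sigma(dy)\frac{d\theta}{\sin^p\theta}$$

It is invariant under complementation. It is also Möbius invariant, being the classical measure on oriented hyperbolic hyperplanes [25]. To see this, represent a cap by the point $(\cos\theta,y)/\sin\theta=(\sinh\eta,y\cosh\eta)$ of the quadric $\|z\|^2-z_0^2=1$. Möbius transformations act on this quadric as Lorentz transformations. These preserve its volume element, which is proportional to $\cosh^d\eta\,|d\eta|\,\sigma(dy)=\sin^{-p}\theta\,d\theta\,\sigma(dy)$.

**Lemma 2.1.** *For every Möbius transformation $\gamma$,*

$$h_r(\gamma x_1,\dots,\gamma x_r)=h_r(x_1,\dots,x_r)-\sum_{i=1}^r\ln J_\gamma(x_i)\tag{8}$$

*Hence applying $\gamma$ to the sample adds $n^{-1}\sum_i\ln J_\gamma(X_i)$ to $\hat H_{n,r}$.*

*Proof.* Let $N(C)$ count the points of $\mathbf x$ in $C$, and put $\chi(C)=\mathbf 1\{N(C)=0\}-1+N(C)/r$. Then $\chi=0$ when $N=0$ or $N=r$, and $\int\chi(C(y,s))\sigma(dy)=W(s;\mathbf x)-1+s$. By the invariance of $\nu$,

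$$h_r(\gamma\mathbf x)-h_r(\mathbf x)=\lim_{\epsilon\to0}\int\chi(C)\big[\mathbf 1\{\epsilon<\sigma(\gamma C)<1-\epsilon\}-\mathbf 1\{\epsilon<\sigma(C)<1-\epsilon\}\big]\nu(dC)$$

The bracket vanishes unless $C$ or its complement has measure $O(\epsilon)$. For small $\epsilon$, such a small cap contains at most one of the points.

On the small caps containing $x_i$, we have $\chi=-(1-1/r)$ and, uniformly, $\sigma(\gamma C)=sJ_\gamma(x_i)(1+o(1))$. These caps carry the measure $s\,ds/\rho(s)^2=(1+o(1))\,ds/s$. Their contribution therefore tends to $-(1-1/r)\ln J_\gamma(x_i)$.

On the caps whose small complement contains $x_i$, we have $\chi=-1/r$. By the same calculation they contribute $-(1/r)\ln J_\gamma(x_i)$. Summing over $i$ gives (8). □

### 2.2. The Sharp Exponential Bound for $\hat H_{n,r}$

Let $\Omega$ be an open hemisphere and $\tau$ the reflection in its boundary. For a function $v\ge0$, define

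$$v^\Omega=\max(v,v\circ\tau)\ \text{ on }\Omega,\qquad v^\Omega=\min(v,v\circ\tau)\ \text{ off }\Omega$$

The functions $v$ and $v^\Omega$ have the same distribution under $\sigma$. We say that a function has *constant sign* if it is almost everywhere nonnegative or almost everywhere nonpositive.

**Lemma 2.2.** *Let $K=\hat D_{n,r}$, or $K=e^{\lambda n\hat D_{n,r}}$ with $\lambda>0$. Let $v\ge0$ be nonzero, and suppose that $|K|\prod_i(v+v\circ\tau)(x_i)$ is integrable. Then*

$$\int K\prod_{i=1}^nv(x_i)\,d\sigma^n\le\int K\prod_{i=1}^nv^\Omega(x_i)\,d\sigma^n\tag{9}$$

*The inequality is strict unless $v-v\circ\tau$ has constant sign on $\Omega$.*

*Proof.* Fix distinct $x_1,\dots,x_n\in\Omega$. For $\varepsilon\in\{-1,1\}^n$, obtain $\mathbf x^\varepsilon$ by reflecting those $x_i$ with $\varepsilon_i=-1$. There is a unique expansion

$$K(\mathbf x^\varepsilon)=\sum_{S\subset\{1,\dots,n\}}K_S(\mathbf x)\,\varepsilon_S,\qquad\varepsilon_S=\prod_{i\in S}\varepsilon_i$$

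We claim that $K_S\ge0$ for $S\ne\emptyset$, and that $K_{\{1,2\}}>0$.

If the pole of a cap $C$ lies in $\Omega$, then $\mathbf 1_C(x_i)\ge\mathbf 1_C(\tau x_i)$. Thus the numbers

$$\alpha_i=1-\tfrac12[\mathbf 1_C(x_i)+\mathbf 1_C(\tau x_i)],\qquad\beta_i=\tfrac12[\mathbf 1_C(x_i)-\mathbf 1_C(\tau x_i)]$$

are nonnegative. Pairing $C=C(y,s)$ with $\tau C$ gives

$$\begin{aligned}W(s;\mathbf x_I^\varepsilon)&=\int_\Omega\Big[\prod_{i\in I}(\alpha_i-\varepsilon_i\beta_i)+\prod_{i\in I}(\alpha_i+\varepsilon_i\beta_i)\Big]\sigma(dy)\\&=2\sum_{S\subset I,\ |S|\text{ even}}\varepsilon_S\int_\Omega\prod_{i\in S}\beta_i\prod_{i\in I\setminus S}\alpha_i\,\sigma(dy)\end{aligned}$$

All these coefficients are nonnegative. For caps sufficiently close to $\Omega$ itself, $\alpha_i=\beta_i=1/2$ for every $i$. Integrating in $s$ and averaging over $I$ proves the claim for $\hat D_{n,r}$.

Next write $\lambda n\hat D_{n,r}(\mathbf x^\varepsilon)=\sum_Sc_S\varepsilon_S$, and expand $\exp(\sum_{S\ne\emptyset}c_S\varepsilon_S)$ in a power series, as in the proof of Griffiths' first inequality [26]. Products of monomials $\varepsilon_S$ are again such monomials. Hence the exponential kernel has $K_S\ge e^{c_\emptyset}c_S$ for $S\ne\emptyset$, and the claim holds for it too.

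On $\Omega$, put $v_0=(v+v\circ\tau)/2$ and $v_1=(v-v\circ\tau)/2$. The left side of (9) equals

$$2^n\sum_S\int_{\Omega^n}K_S\prod_{i\in S}v_1(x_i)\prod_{i\notin S}v_0(x_i)\,d\sigma^n$$

and each integral converges absolutely. Replacing $v$ by $v^\Omega$ preserves $v_0$ and replaces $v_1$ by $|v_1|$. No term decreases. The term $S=\{1,2\}$ increases strictly if $v_1$ takes both signs on sets of positive measure. □

**Lemma 2.3.** *Let $u$ be a $\sigma$-density. Suppose that $u^\gamma-u^\gamma\circ\tau$ has constant sign on $\Omega$ for every Möbius transformation $\gamma$ and every hemisphere $\Omega$. Then $u/S_p\in\mathcal C$.*

*Proof.* Every nonatomic probability measure on the sphere has a Möbius image with mean vector zero [27]. Choose $\gamma$ so that $v=u^\gamma$ has this property. For a unit vector $e$ and $\Omega=\{x:e^Tx>0\}$,

$$0=\int e^Tx\,v\,d\sigma=\int_\Omega e^Tx\,(v-v\circ\tau)\,d\sigma$$

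The last integrand has constant sign, so $v=v\circ\tau$ almost everywhere. Reflections generate the orthogonal group. Therefore $v=1$, that is, $u=J_{\gamma^{-1}}$. □

**Theorem 2.4.** *Let $2\le r\le n$ and $0<\lambda<1$, and put $Z_{n,r}(\lambda)=E_\sigma\,e^{\lambda n\hat D_{n,r}}$. For every density $f$ on $\mathbb S^{p-1}$,*

$$E_f\,e^{\lambda n(H_n^*-\hat H_{n,r})}\le Z_{n,r}(\lambda)\tag{10}$$

*If $Z_{n,r}(\lambda)$ is finite, equality holds if and only if $f\in\mathcal C$.*

*Proof.* We may assume that $Z=Z_{n,r}(\lambda)$ is finite, so that $K=e^{\lambda n\hat D_{n,r}}$ belongs to $L^1(\sigma^n)$. The left side of (10) is

$$\Lambda(u)=\int K\prod_{i=1}^nu(x_i)^{1-\lambda}\,d\sigma^n$$

By Lemma 2.1, $K(\gamma\mathbf x)\prod_iJ_\gamma(x_i)^\lambda=K(\mathbf x)$. A change of variables gives $\Lambda(u^\gamma)=\Lambda(u)$. In particular, equality holds in (10) on $\mathcal C$.

Fix $B\ge1$, and let $\mathcal U_B=\{u:0\le u\le B,\ \int u\,d\sigma\le1\}$. The functions $v=u^{1-\lambda}$ with $u\in\mathcal U_B$ form a closed, bounded and convex subset of $L^2(\sigma)$. This set is weakly compact. If $v_j\to v$ weakly in it, the functions $\prod_iv_j(x_i)$ are uniformly bounded and converge when integrated against products of bounded functions. They therefore converge against every element of $L^1(\sigma^n)$, including $K$.

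Thus $\Lambda$ attains its maximum over $\mathcal U_B$ at some $u$. We have $\int u\,d\sigma=1$, since otherwise $u+\epsilon(B-u)$ would be admissible for small $\epsilon>0$ and would give a larger value.

Fix $\gamma$ and $\Omega$. By (2), we may assume that $J_\gamma\ge J_\gamma\circ\tau$ on $\Omega$, after replacing $\Omega$ by the opposite hemisphere if necessary. The bound $u\le B$ is equivalent to $u^\gamma\le BJ_\gamma$, and it now implies $(u^\gamma)^\Omega\le BJ_\gamma$. Hence

$$\tilde u=\big((u^\gamma)^\Omega\big)^{\gamma^{-1}}\in\mathcal U_B,\qquad\Lambda\big((u^\gamma)^\Omega\big)=\Lambda(\tilde u)\le\Lambda(u)=\Lambda(u^\gamma)$$

Lemma 2.2, applied to $v=(u^\gamma)^{1-\lambda}$, shows that $u^\gamma-u^\gamma\circ\tau$ has constant sign on $\Omega$. By Lemma 2.3, the maximizer is spherical Cauchy. The maximum over $\mathcal U_B$ is therefore $Z$.

For an arbitrary $\sigma$-density $u$, apply this to $\min(u,B)$ and let $B\to\infty$. Monotone convergence gives (10).

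Finally, suppose that $\Lambda(u)=Z$. Then $u$ is a maximizer among all densities, and the preceding argument applies without the constraint $u\le B$. The integrability needed in Lemma 2.2 follows from (10) and homogeneity, because $v+v\circ\tau\in L^{1/(1-\lambda)}(\sigma)$. Hence $f\in\mathcal C$. □

The constant $Z_{n,r}(\lambda)$ involves only uniform samples. The next lemma bounds it explicitly, with constants that are not optimized.

**Lemma 2.5.** *If $0<\lambda\le1/(132p)$, then $\ln Z_{n,r}(\lambda)\le612\,p^2\lambda^2n$.*

*Proof.* Put $A=3p$, and let $X_1,\dots,X_r$ be uniform. Then $Eh_r=0$. Write $h_r=\sum_i\xi_i$, where $\xi_i=E[h_r|X_1,\dots,X_i]-E[h_r|X_1,\dots,X_{i-1}]$. We have $\xi_1=0$.

For $i\ge2$, condition on $X_1,\dots,X_{i-1}$, and let $U_s$ be the complement of $\bigcup_{j<i}C(X_j,s)$. From (6),

$$\xi_i=\int_0^1(1-s)^{r-i}\big[s\,\sigma(U_s)-\sigma(C(X_i,s)\cap U_s)\big]\frac{ds}{\rho(s)^2}$$

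The bracket equals $\bar s\,(F_s-EF_s)$, where

$$F_s=\frac{\sigma(C(X_i,s)\setminus U_s)}s\quad(s\le\tfrac12),\qquad F_s=\frac{\sigma(U_s\setminus C(X_i,s))}{1-s}\quad(s>\tfrac12)$$

Here $0\le F_s\le1$. Also $EF_s\le rs$ in the first case, and $EF_s\le1-s$ in the second. Split $\xi_i=\xi'+\xi''$, where $\xi''$ is the integral over $1/r<s\le1/2$. Both parts have mean zero.

For $j\ge2$, we have $E|F_s-EF_s|^j\le EF_s$. By (5) and Minkowski's inequality,

$$\|\xi'\|_j\le A\int_0^{1/r}(rs)^{1/j}\frac{ds}s+A\int_0^{1/2}t^{1/j}\frac{dt}t\le2Aj$$

Since $j^j/j!\le2e^{j-2}$, it follows for $A\lambda\le1/22$ that

$$Ee^{2\lambda\xi'}\le1+\frac{32A^2\lambda^2}{1-4eA\lambda}\le e^{64A^2\lambda^2}$$

The variable $\xi''$ lies in an interval of length at most

$$A\int_{1/r}^1(1-s)^{r-i}\frac{ds}s\le Al_i,\qquad l_i=1+\ln\frac r{r-i+1}$$

as one sees by splitting the integral at $1/(r-i+1)$. Hoeffding's lemma [28] gives $Ee^{2\lambda\xi''}\le e^{A^2\lambda^2l_i^2/2}$.

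By the Cauchy–Schwarz inequality, the conditional mean of $e^{\lambda\xi_i}$ is at most $\exp\{A^2\lambda^2(32+l_i^2/4)\}$. Since $\sum_il_i^2\le r\int_0^1(1-\ln t)^2dt=5r$,

$$\ln Ee^{\lambda h_r}\le34A^2\lambda^2r\qquad(A\lambda\le1/22)\tag{11}$$

We now use Hoeffding's blocking argument [28]. Let $q=\lfloor n/r\rfloor$ and $c=n/(rq)\le2$. Then $n\hat D_{n,r}$ is an average, over permutations of the sample, of $c$ times a sum of $q$ independent copies of $h_r$. Jensen's inequality and (11) give $\ln Z_{n,r}(\lambda)\le34A^2c^2\lambda^2rq\le68A^2\lambda^2n$ for $A\lambda\le1/44$. □

**Corollary 2.6.** *For every density $f$, all $2\le r\le n$ and all $0<t\le9p$,*

$$\Pr\{\hat H_{n,r}\le H_n^*-t\}\le\exp\Big(-\frac{nt^2}{(50p)^2}\Big)$$

*Proof.* Apply Markov's inequality to (10), and use Lemma 2.5 with $\lambda=t/(1224p^2)$. □

### 2.3. Bias of $\hat H_{n,r}$

Let $P$ be the distribution with density $f$. By (6), the mean of $\hat D_{n,r}$ does not depend on $n$ and equals

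$$\Phi_r(u)=\frac1r\int_0^1\Big[\int\big(1-P(C(y,s))\big)^r\sigma(dy)-(1-s)^r\Big]\frac{ds}{\rho(s)^2}\tag{12}$$

Since $\int P(C(y,s))\sigma(dy)=s$, the bracket is nonnegative by Jensen's inequality. The functional $\Phi_r$ is also convex and rotation invariant. When $H(f)$ is finite, write

$$\mathcal B_r(u)=E_f[\hat H_{n,r}]-H(f)=D(u)-\Phi_r(u)$$

**Theorem 2.7.** *If $H(f)$ is finite and $2\le r\le n$, then*

$$0\le E_f[\hat H_{n,r}]-H(f)\le\inf_{g\in\mathcal C}KL(f\|g)$$

*The estimator is unbiased if and only if $f\in\mathcal C$.*

*Proof.* The variable $\hat D_{n,r}$ is bounded below, and $H_n^*$ is integrable. Jensen's inequality, Theorem 2.4 and Lemma 2.5 give

$$\lambda n\,[\Phi_r(u)-D(u)]\le612\,p^2\lambda^2n$$

for small $\lambda>0$. Letting $\lambda\to0$ gives $\Phi_r(u)\le D(u)$. This proves the lower bound, and also shows that $h_r$ is integrable.

By Lemma 2.1, $\mathcal B_r$ is Möbius invariant. Since $\Phi_r\ge0$,

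$$\mathcal B_r(u)=\mathcal B_r(u^\gamma)\le D(u^\gamma)=KL(f\,\|\,J_{\gamma^{-1}}/S_p)$$

for every $\gamma$. This proves the upper bound and unbiasedness on $\mathcal C$.

Conversely, suppose that $\mathcal B_r(u)=0$, and let $v=u^\gamma$. The density $(v+v\circ\tau)/2$ has finite entropy, so Lemma 2.2 applies with $K=\hat D_{n,r}$. We have $D(v^\Omega)=D(v)$. Unless $v-v\circ\tau$ has constant sign on $\Omega$, it follows that $\mathcal B_r(v^\Omega)<0$, which is impossible. Lemma 2.3 now gives $f\in\mathcal C$. □

**Theorem 2.8.** *Let $p$ and $f$ be fixed, and let $r\to\infty$.*

*(i) If $H(f)$ is finite, then $\mathcal B_r(u)\to0$.*

*(ii) If $f$ is positive and $\beta$-Hölder, with $0<\beta\le1$, then $\mathcal B_r(u)=O(r^{-2\beta/d})$.*

*(iii) If $f$ is positive and twice continuously differentiable, then*

$$\mathcal B_r(u)=\frac{\Gamma(1+2/d)}{2(d+2)}\Big(\frac d{br}\Big)^{2/d}\big[\mathcal S(u)+o(1)\big]\tag{13}$$

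*where*

$$\mathcal S(u)=\int\frac{\|\nabla u\|^2}{u^{1+2/d}}\,d\sigma-d^2\int\frac{1-u^{1-2/d}}{1-2/d}\,d\sigma$$

*For $d=2$, the last integrand is read as $-\ln u$.*

*Proof.* For a $\sigma$-density $v$ and $c>0$, put $T_c(v)=\int(v-c)_+d\sigma-(1-c)_+$. For $c\le1$ this equals $\int(c-v)_+d\sigma$. Hence $0\le T_c(v)\le c$ for all $c$, and $T_c(v)=0$ unless $\inf v<c<\sup v$. For a smooth convex function $F$, Taylor's formula gives

$$\int F(v)\,d\sigma-F(1)=\int T_c(v)F''(c)\,dc\tag{14}$$

In particular, $D(u)=\int_0^\infty T_c(u)\,dc/c$.

Let $u_s(y)=P(C(y,s))/s$. Applying (14) to $F(z)=(1-sz)^r/r$ on $[0,1/s]$, we obtain

$$\Phi_r(u)=E\,\Psi(\alpha),\qquad\Psi(\alpha)=\int_0^1T_{\alpha/s}(u_s)\frac{s\,ds}{\rho(s)^2}\ge0\tag{15}$$

Here $\alpha$ has density $(r-1)(1-\alpha)^{r-2}$ on $(0,1)$. Note that $E\alpha=1/r$, and that $E\alpha^z\sim\Gamma(1+z)r^{-z}$ for $z>0$.

Suppose first that $u$ is continuous, and fix $t\in(0,1)$. Restrict the integral in (15) to $s\le t$, use $\rho(s)\le s$, and substitute $c=\alpha/s$. This gives

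$$D(u)-\Psi(\alpha)\le\int_0^{\alpha/t}T_c(u)\frac{dc}c+\int_{\alpha/t}^\infty\big[T_c(u)-T_c(u_{\alpha/c})\big]\frac{dc}c$$

Let $l(y)$ and $M(y)$ be the infimum and supremum of $u$ on $C(y,t)$. For $s\le t$, and with averages taken over $C(y,s)$,

$$\begin{aligned}T_c(u)-T_c(u_s)&=\int\min\{\operatorname{avg}(u-c)_+,\ \operatorname{avg}(c-u)_+\}\,\sigma(dy)\\&\le\int\min(M-c,\,c-l)_+\,d\sigma\end{aligned}$$

For $l<c<M$, we have $\min(M-c,c-l)/c\le(M-l)/(M+l)$. Also $(M-l)^2/(M+l)\le2(\sqrt M-\sqrt l)^2$. Consequently,

$$D(u)-\Psi(\alpha)\le\int_0^{\alpha/t}T_c(u)\frac{dc}c+2\omega(t),\qquad\omega(t)=\int(\sqrt M-\sqrt l)^2d\sigma\tag{16}$$

(i) For continuous $u$, (16) gives $\mathcal B_r(u)\le1/(rt)+2\omega(t)$. Let $r\to\infty$ and then $t\to0$.

For general $u$, average its rotations against a continuous approximate identity on the rotation group. This gives continuous densities $v_j\to u$ in $L^1$. Convexity gives $\Phi_r(u)\ge\Phi_r(v_j)$, so $\liminf_r\Phi_r(u)\ge D(v_j)$. Fatou's lemma gives $\liminf_jD(v_j)\ge D(u)$. Together with Theorem 2.7, this proves (i).

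(ii) Let $c_0=\min u>0$. If $\alpha<c_0$, take $t=\alpha/c_0$ in (16). The first term vanishes, and the second is $O(\alpha^{2\beta/d})$. If $\alpha\ge c_0$, the bound $D(u)-\Psi(\alpha)\le D(u)$ is of the same order. Now take expectations.

(iii) Let $c_1=\max u$ and $\epsilon=(d\alpha/b)^{2/d}/(2d+4)$. For $\alpha<c_0$,

$$\Psi(\alpha)=\int_{c_0}^{c_1}T_c(u_s)\frac{s^2}{\rho(s)^2}\frac{dc}c,\qquad s=\alpha/c$$

The average of $u$ over a cap of radius $\theta$ is $u+\theta^2\Delta u/(2d+4)+o(\theta^2)$, uniformly in the pole. Apply this also to linear functions, for which the Laplacian $\Delta$ has eigenvalue $-d$. As $\alpha\to0$, we obtain, uniformly in $c\in[c_0,c_1]$,

$$u_s=u+\epsilon c^{-2/d}\Delta u+o(\epsilon),\qquad s^2/\rho(s)^2=1+2d\,\epsilon c^{-2/d}+o(\epsilon)$$

Since $\sigma\{u=c\}=0$ for almost every $c$, dominated convergence gives

$$\frac{\Psi(\alpha)-D(u)}\epsilon\to\int_{c_0}^{c_1}\Big[\int_{\{u>c\}}\Delta u\,d\sigma+2d\,T_c(u)\Big]c^{-1-2/d}dc=-\mathcal S(u)$$

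The last equality uses integration by parts for the first term and (14) for the second.

For fixed $\alpha_0>0$, the density of $\alpha$ on $(\alpha_0,1)$ is exponentially small in $r$, and $\int_0^1\Psi(\alpha)d\alpha=\Phi_2(u)<\infty$. That range is therefore negligible, and taking expectations proves (13). □

### 2.4. Consistency of $\hat H_{n,r}$

The fluctuations of the estimator are governed by the effect of adding one point. For $r\ge3$, put $\mathbf X'=(X_2,\dots,X_r)$ and

$$L_r(x)=h_{r-1}(\mathbf X')-h_r(x,\mathbf X')=\int_0^1\big[e_s-(1-s)^{r-1}\big]\frac{s\,ds}{\rho(s)^2}\tag{17}$$

Here $e_s$ is the fraction, among the caps of measure $s$ containing $x$, of those containing no point of $\mathbf X'$. As in [8], we use maximal functions to avoid smoothness assumptions.

**Lemma 2.9.** *Suppose that $E_f|\ln f(X)|^j<\infty$, where $j=1$ or $j=2$. There is a function $G\in L^j(P)$ such that, for $P$-almost every $x$,*

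$$\sup_{r\ge5}E[L_r(x)^2]\le G(x)^2,\qquad E[L_r(x)]\to-\ln u(x),\qquad\limsup_{r\to\infty}\operatorname{Var}[L_r(x)]\le\frac{\pi^2}6$$

*Proof.* Constants $c$ in this proof may depend on $f$ and $p$. We first treat very large caps.

Let $Q(t)=\max_yP(C(y,t))$. The log-sum inequality, applied to a cap and its complement, gives $Q(t)\le(D(u)+\ln2)/\ln(1/t)$. Fix $\delta\in(0,1/2)$ with $Q(\delta)\le1/2$, and write $w(t)=W(1-t;\mathbf X')$. This is the fraction of caps of measure $t$ that contain all of $\mathbf X'$. Hence

$$w(t)\le t,\qquad Ew(t)=\int P(C(y,t))^{r-1}\sigma(dy)\le t\,Q(t)^{r-2}$$

Since $se_s\le W(s;\mathbf X')$, the variable $R=\int_{1-\delta}^1se_s\rho^{-2}ds$ is at most $3p\int_0^\delta w(t)t^{-2}dt$. Expand the square and use $w(t')\le t'$ for the larger variable. This gives

$$ER^2\le18p^2\int_0^\delta Q(t)^{r-2}\ln\frac1t\,\frac{dt}t$$

The right side is finite for $r=5$ and decreases to zero. The deterministic part of (17) over $s>1-\delta$ also tends to zero. We may therefore restrict (17) to $s\le1-\delta$, where $s/\rho(s)^2\le c/s$.

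Let $u^*(x)\ge1$ be the supremum of $P(C)/\sigma(C)$ over caps containing $x$. Let $u_*(x)\le1$ be its infimum over caps centered at $x$. The Besicovitch covering theorem gives $P\{u_*<t\}\le ct$, so $\ln u_*$ has all moments under $P$. Wiener's maximal theorem states that $u^*\in L^1(\sigma)$ whenever $D(u)<\infty$ [29]. Since

$$\ln u^*\le\ln^+u+\ln^+(u^*/u),\qquad u\,[\ln^+(u^*/u)]^j\le u^*$$

the function $G=c(1+\ln u^*-\ln u_*)$ belongs to $L^j(P)$.

The mean $q_s=Ee_s$ is the average of $(1-P(C))^{r-1}$ over the caps of measure $s$ containing $x$. Thus $1-q_s\le rsu^*(x)$.

To bound $q_s$ from above, let $0<\eta<1$. By the concavity of the sine function, multiplying the radius of a cap by $\eta$ multiplies its measure by at least $\eta^d$. Hence all but a fraction $1-(1-\eta)^d\le d\eta$ of these caps contain the cap of radius $\eta\theta$ centered at $x$. Therefore

$$q_s\le d\eta+\exp\{-(r-1)u_*\eta^ds\}$$

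When $rsu_*>1$, take $\eta=(rsu_*)^{-1/p}$ to obtain $q_s\le c(rsu_*)^{-1/p}$. The same two bounds hold with $(1-s)^{r-1}$ in place of $q_s$.

Put $z=rs$. Both $\|e_s-(1-s)^{r-1}\|_2$ and $\sqrt{q_s(1-q_s)}$ are now at most

$$c\min\{1,\ (zu^*)^{1/2},\ (zu_*)^{-1/(2p)}\}\tag{18}$$

The integral of (18) against $dz/z$ is at most $G(x)$, if the constant in $G$ is large enough. Minkowski's inequality proves the first assertion.

At a Lebesgue point with $u(x)>0$, we have $q_{z/r}\to e^{-zu(x)}$. Dominated convergence gives

$$E[L_r(x)]\to\int_0^\infty\big(e^{-zu(x)}-e^{-z}\big)\frac{dz}z=-\ln u(x)$$

Finally, $0\le e_s\le1$ implies

$$\operatorname{Cov}(e_s,e_t)\le\min(q_s,q_t)-q_sq_t\le\sqrt{q_s(1-q_s)q_t(1-q_t)}$$

Using (18) for domination, we conclude that

$$\limsup_r\operatorname{Var}[L_r(x)]\le\int_0^\infty\!\!\int_0^\infty\big[e^{-u(x)\max(z,z')}-e^{-u(x)(z+z')}\big]\frac{dz\,dz'}{zz'}$$

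By Hoeffding's covariance identity, this is the variance of the logarithm of an exponential variable, namely $\pi^2/6$. □

**Theorem 2.10.** *Let $p$ and $f$ be fixed, and let $r=r_n\to\infty$ with $r\le n$.*

*(i) If $H(f)$ is finite, then $E|\hat H_{n,r}-H(f)|\to0$.*

*(ii) If $V=\operatorname{Var}_f[\ln f(X)]$ is finite, then*

$$n\operatorname{Var}[\hat H_{n,r}-H_n^*]\le\frac{\pi^2r}{12n}+o(1),\qquad n\operatorname{Var}[\hat H_{n,r}]\le V+\frac{\pi^2r}{12n}+o(1)\tag{19}$$

*If also $r/n\to0$, then $\sqrt n(\hat H_{n,r}-E\hat H_{n,r})$ converges in distribution to $N(0,V)$.*

*Proof.* (i) By the triangle inequality, $E|\hat H_{n,r}-E\hat H_{n,r}|\le E|h_r-Eh_r|/r$. Let $L^{(i)}$ be the function (17) formed from the points other than $X_i$, and let $\tilde X_i$ be an independent copy of $X_i$. The $i$th martingale difference of $h_r$ is

$$E[L^{(i)}(\tilde X_i)-L^{(i)}(X_i)\,|\,X_1,\dots,X_i]$$

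Split $L^{(i)}(x)$ according to whether $G(x)\le B$. Each part gives a sequence of martingale differences. Bounding the first sum in $L^2$ and the second in $L^1$, we obtain

$$\frac1rE|h_r-Eh_r|\le\frac{2B}{\sqrt r}+2\int_{\{G>B\}}G\,dP$$

Let $r\to\infty$ and then $B\to\infty$, and use Theorem 2.8(i).

(ii) By Lemma 2.9, the martingale differences above are square integrable for $r\ge5$. Hence $h_r$ has an orthogonal Hoeffding decomposition [30]. Let $\zeta_j$ be the total variance of its components of order $j$, and put $\ell_r(x)=E[L_r(x)]$.

By (17), the components involving $X_1$ coincide with those of $-L_r(X_1)$. Thus the first order component is $-(\ell_r-\int\ell_r\,dP)$. By symmetry, we also have

$$\sum_{j\ge2}j\,\zeta_j\le r\int\operatorname{Var}[L_r(x)]\,P(dx)$$

For the U-statistic (7), it follows that

$$\hat H_{n,r}-E\hat H_{n,r}=\frac1n\sum_{i=1}^n\Big[\ell_r(X_i)-\int\ell_r\,dP\Big]+R_n$$

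Here $R_n$ is orthogonal to all square integrable functions of a single observation, and

$$nER_n^2=\frac n{r^2}\sum_{j\ge2}\binom rj\binom nj^{-1}\zeta_j\le\frac1n\sum_{j\ge2}\zeta_j\le\frac r{2n}\int\operatorname{Var}[L_r(x)]\,P(dx)$$

By Lemma 2.9, with domination by $G^2$, the last integral is at most $\pi^2/6+o(1)$, and $\ell_r\to-\ln u$ in $L^2(P)$. This proves (19). The normal limit follows from the central limit theorem for $H_n^*$. □

**Remark.** Suppose that $p\le4$ and that $f$ is positive and $\beta$-Hölder, with $d/4<\beta\le1$. Take $r=\lfloor n/\ln n\rfloor$. Theorems 2.8 and 2.10 give $nE(\hat H_{n,r}-H_n^*)^2\to0$, which is efficiency in the sense of [6]. The exponent $d/4$ is the threshold for root-$n$ estimation found by Birgé and Massart [31].

## 3. Estimation of Cross Entropy and KL-Divergence

### 3.1. Estimation of Cross Entropy

Let $Y_1,\dots,Y_m$ be a sample from a density $g$, independent of the first sample, and let $2\le r\le\min(n,m)$. Write $\bar h_X$ and $\bar h_Y$ for the averages of $h_r$ over the $r$-subsets of each sample. Write $\bar h_{XY}$ for its average over sets consisting of one $X_i$ and $r-1$ of the $Y_j$. We estimate $H(f,g)=-E_f[\ln g(X)]$ by

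$$\hat H_{n,m,r}(f,g)=\ln S_p+\Big(1-\frac1r\Big)\bar h_Y-\bar h_{XY}\tag{20}$$

**Lemma 3.1.** *Suppose that $H(g)$ is finite and that $f\le cg$ for some constant $c$. If $r\to\infty$ and $r/m\to0$, then $\hat H_{n,m,r}(f,g)\to H(f,g)$ in $L^1$.*

*Proof.* Form $L_r$ in (17) from $r-1$ points of the second sample. Let $\bar L_X$ be its average over these subsets and over $x=X_i$. Let $\bar L_Y$ be the corresponding average over the unused points $x=Y_j$. Then (20) equals

$$(\ln S_p-\bar h_Y/r)+\bar L_X-\bar L_Y$$

The first term tends to $H(g)$ in $L^1$, by Theorem 2.10.

Apply Lemma 2.9 to $g$. The function $G$ is integrable under both densities, so $E\bar L_X-E\bar L_Y\to H(f,g)-H(g)$. By blocking, each of $\bar L_X$ and $\bar L_Y$ is an average of means of $q=\min(n,\lfloor m/r\rfloor)$ independent copies of its kernel. Splitting the kernel at $G=B$ bounds its mean absolute deviation by $B/\sqrt q+2E[G\mathbf 1\{G>B\}]$. Let $q\to\infty$ and then $B\to\infty$. □

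### 3.2. Estimation of KL-Divergence

Subtracting (7) from (20) gives the estimator

$$\widehat{KL}_{n,m,r}=\frac1r\bar h_X+\Big(1-\frac1r\Big)\bar h_Y-\bar h_{XY}\tag{21}$$

**Theorem 3.2.** *Let $2\le r\le\min(n,m)$.*

*(i) The statistic (21) is unchanged when one Möbius transformation is applied to both samples.*

*(ii) If $H(f)$ and $H(g)$ are finite, then $E[\widehat{KL}_{n,m,r}]\ge0$, with equality if and only if $f=g$ almost everywhere.*

*(iii) Under the conditions of Lemma 3.1, $\widehat{KL}_{n,m,r}\to KL(f\|g)$ in $L^1$.*

*Proof.* The Jacobian terms from (8) cancel in (21), which proves (i).

For (ii), note that $(f+g)/2$ has finite entropy. By Theorem 2.7, $h_r$ is integrable for samples from this density, and hence all three terms of (21) are integrable. Let $\alpha_C$ and $\beta_C$ be the probabilities of the complement of $C$ under $f$ and $g$. By (6),

$$E[\widehat{KL}_{n,m,r}]=\int\Big[\frac1r\alpha_C^r+\Big(1-\frac1r\Big)\beta_C^r-\alpha_C\beta_C^{r-1}\Big]\nu(dC)$$

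By the arithmetic-geometric mean inequality, the integrand is nonnegative and vanishes exactly when $\alpha_C=\beta_C$. If the integral is zero, continuity shows that the two distributions agree on all caps. They then agree on all half-spaces of $\mathbb R^p$, and are equal by the Cramér–Wold theorem.

For (iii), $f\le cg$ implies that $H(f)$ is finite. Combine Lemma 3.1 with Theorem 2.10(i). □

## 4. Examples and Comparisons

### 4.1. Special Orders and Dimensions

Möbius transformations act transitively on pairs of distinct points and satisfy $\|\gamma x-\gamma x'\|^{2d}=J_\gamma(x)J_\gamma(x')\|x-x'\|^{2d}$. Lemma 2.1 therefore gives

$$h_2(x,x')=-2d\ln\|x-x'\|+\text{const}$$

This identifies the case $r=2$ with the inequalities of [16–19] mentioned in Section 1.

As $r\to\infty$, Theorem 2.7 and (13) give $\mathcal S(u)\ge0$ for positive $u\in C^2$. For $d=2$, this is Onofri's inequality [32]. For $d\ge3$, put $v=u^{(d-2)/(2d)}$. The inequality becomes

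$$\int\|\nabla v\|^2d\sigma+\frac{d(d-2)}4\int v^2d\sigma\ge\frac{d(d-2)}4\,\|v\|_{2d/(d-2)}^2$$

which is the sharp Sobolev inequality on the sphere. Thus the nonnegativity of the bias is a sequence of sharp inequalities, beginning with logarithmic HLS and converging to Onofri or Sobolev.

On the circle, $\rho(s)=\sin(\pi s)/\pi$ and $W(s;\mathbf x)=\sum_i(t_i-s)_+$, where $t_1,\dots,t_r$ are the spacings normalized to sum to one. Since $(-\ln\sin\pi t)''=\rho(t)^{-2}$,

$$h_r(\mathbf x)=-\sum_{i=1}^r\ln\sin(\pi t_i)+\text{const}$$

So $\hat H_{n,n}$ is a spacing estimator of Vasicek's type, with chords in place of arcs.

### 4.2. Comparison with the knn Estimator

Let $f\propto e^{\kappa T}$, with $T=\mu^Tx$, be a von Mises-Fisher density, and suppose that $\kappa<d$. The density $g\propto(1-\kappa T/d)^{-d}$ belongs to $\mathcal C$. Write $g\propto fe^\psi$, where

$$0\le\psi=-\kappa T-d\ln(1-\kappa T/d)\le cT^2,\qquad c=\frac{\kappa^2}{2(d-\kappa)}$$

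Then $KL(f\|g)=\ln E_fe^\psi-E_f\psi\le\frac12e^cE_f\psi^2$. Also $E_fT^4\le3\cosh\kappa/(p(p+2))$. Theorem 2.7 gives

$$0\le E_f[\hat H_{n,r}]-H(f)\le\frac{3c^2e^c\cosh\kappa}{2p(p+2)}$$

For $p=10$ and $\kappa=1$, the bias is below $10^{-4}$ for all $n$ and $r$. For the same distribution, Table 1 of [3] reports knn biases of $0.024$, $0.0070$ and $0.0037$ at $n=100$, $500$ and $1000$. There $k$ was chosen to minimize the mean squared error, so this compares biases only.

For smooth Euclidean densities, the first nearest neighbor estimator has asymptotic variance $V$ plus a constant. This constant is about $2.14$, $2.29$, $2.42$ and $2.85$ in dimensions $1$, $2$, $3$ and $10$ [5,6]. By (19), the corresponding excess for $\hat H_{n,n}$ is at most $\pi^2/12<0.83$ in every fixed dimension.

### 4.3. Goodness of Fit

Entropy tests compare a fitted model with a nonparametric entropy estimate; see [10] and, for the sphere, [33]. Let $\mathcal F$ be any family of densities with a measurable maximized likelihood. Fix $\lambda\in(0,1)$ with $Z_{n,r}(\lambda)<\infty$, and reject the hypothesis $f\in\mathcal F$ when

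$$\inf_{g\in\mathcal F}\Big[-\frac1n\sum_{i=1}^n\ln g(X_i)\Big]-\hat H_{n,r}\ge\frac{\ln Z_{n,r}(\lambda)+\ln(1/\delta)}{\lambda n}$$

Under the hypothesis, the infimum is at most $H_n^*$. By Theorem 2.4 and Markov's inequality, the test has level at most $\delta$ for every $n\ge r$. The critical value does not depend on $\mathcal F$. Unlike the split likelihood ratio test of [12], this test needs neither sample splitting nor a density estimate under the alternative.

## 5. Discussion and Conclusions

Weighting all caps by their Möbius invariant measure gives a nearest neighbor entropy estimator whose least favorable distributions, in the sense of (10), are known at every sample size. For densities of finite entropy, the estimator is never biased downward, and it is consistent whenever its order tends to infinity.

Theorem 2.4 also applies to Euclidean data. Map a sample in $\mathbb R^d$ to the sphere by inverse stereographic projection, compute (7), and subtract the sample mean of the log-Jacobian of the map. The difference from the oracle is unchanged. Hence (10) holds for every density on $\mathbb R^d$. The extremal densities become the isotropic Student densities with $d$ degrees of freedom [14].

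There are several limitations. The deviation bound is one-sided and is relative to $H_n^*$, so a confidence bound for $H(f)$ also requires control of $H_n^*-H(f)$. The constant in (10) is exact, but the numerical constants in Corollary 2.6 are crude. By (13), the bias is not $o(n^{-1/2})$ when $p\ge5$ and $\mathcal S(u)>0$. Finally, (7) in general requires numerical integration and costs more than the knn estimator. Its numerical performance has not been studied here.
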